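# Sharp Adaptive Testing for White Noise over All Lags with Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guay, Guerre and Lazarová (2013) select the order of a Box–Pierce type statistic by penalization. They prove that the resulting test of weak white noise is valid with more than twelve moments, dependence coefficients of order $j^{-7-b}$, and fewer than $n^{1/2}$ lags. We prove validity with four moments, coefficients of order $j^{-1-b}$, and all $n-1$ lags. Neither exponent can be lowered. We also find the limiting probability that the first order is selected, which gives a necessary and sufficient condition on the penalty. With a suitable penalty, the Box–Pierce version attains the exact constant of the adaptive detection boundary. Residuals are allowed.

## 1. Introduction

A portmanteau test requires a choice of the number $p$ of sample autocorrelations to be used. Box and Pierce (1970) kept $p$ fixed, and Hong (1996) let it diverge for independent observations. For weak white noise, which is uncorrelated but may be dependent, Shao (2011) and Xiao and Wu (2011) proved asymptotic normality along a deterministic sequence of orders under eight moments. Other approaches use an information criterion over a bounded set of orders (Escanciano and Lobato, 2009) or the largest sample autocorrelation (Xiao and Wu, 2011; Hill and Motegi, 2020).

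Adapting to an unknown order requires control of all orders at once. In a Gaussian sequence model, Fan (1996) obtained this from the theorem of Darling and Erdős (1956), and Fan and Yao (2005) outlined a time series version. Jirak (2013) proved Darling–Erdős results for quadratic forms in sums of stationary vectors, under growth restrictions on the dimension. The work closest to ours is Guay, Guerre and Lazarová (2013), henceforth GGL. They select an order $\widehat p\le\overline p_n$ using a penalty $\gamma_n$. Their Theorem 1 shows that $\mathbb P(\widehat p=1)\to1$ under the null, so that robust critical values for the first order apply. On the basis of simulations, they suggest that their restriction on $\overline p_n$ can be relaxed. They also argue informally that the order of their penalty is minimal.

This paper strengthens their theorem as follows.

| | GGL, Theorem 1 | Theorem 1 below |
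|---|---|---|
| Moments | $12a$, with $a>1$ | $4$ |
| Dependence coefficients | $O(j^{-7-b})$ in $L^{12a}$ | $O(j^{-1-b})$ in $L^4$ |
| Largest order | at least a power of $n$, and $o(n^{1/(2+6/a)})$ | any diverging $\overline p_n\le n-1$ |
| Condition for $\mathbb P(\widehat p=1)\to1$ | $\gamma_n\ge(1+\epsilon)(2\ln\ln n)^{1/2}$ suffices | $\gamma_n^2-2\ln\ln\overline p_n-\ln\ln\ln\overline p_n\to\infty$ is necessary and sufficient |

Their consistency theorem extends to the same assumptions. For the Box–Pierce kernel, we show that the best value of its unspecified constant $\kappa_*$ is $2^{1/4}$ and that no test does better. Exact adaptive constants are known in Gaussian sequence models; see Ingster and Suslina (2003) and Ji and Nussbaum (2017).

The main difficulty is that the statistic is quartic in the data, so four moments need not give it a finite variance. We write it in terms of iterated martingale sums. Their quadratic variations can be bounded pathwise by $\ell^4$ norms taken over the whole sample. This gives a maximal inequality over all orders (Proposition A.1), which disposes of the smallest and largest orders and reduces the remaining ones to an $m$-dependent process. We then couple the statistic with a Brownian motion indexed by the order.

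Section 2 defines the test and lists the assumptions. Section 3 treats level and consistency, Section 4 treats optimality, and Section 5 concludes. All proofs are in the two supplementary sections.

## 2. The test and the assumptions

Let $u_t=F_n(\ldots,e_{t-1},e_t)$ be a centered process, where the $e_t$ are i.i.d. Its law may depend on $n$. Put $R_j=\mathbb E[u_tu_{t-j}]$. The null hypothesis $\mathcal H_0$ is that $R_j=0$ for all $j\neq0$. From observations or residuals $\widehat u_1,\ldots,\widehat u_n$, define
$$
\widehat R_j=\frac1n\sum_{t=j+1}^n\widehat u_t\widehat u_{t-j},\qquad 
\widehat S_p=n\sum_{j=1}^{n-1}K^2(j/p)\widehat R_j^2,
$$
$$
E(p)=\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)K^2(j/p),\qquad 
V_\Delta^2(p)=2\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)^2\big(K^2(j/p)-K^2(j)\big)^2 .
$$
The Box–Pierce kernel is $K=\mathbb I_{[0,1]}$. GGL take $\widehat p$ to be the smallest maximizer over $\{1,\ldots,\overline p_n\}$ of
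$$
\widehat S_p/\widehat R_0^2-E(p)-\gamma_nV_\Delta(p),
$$
and reject $\mathcal H_0$ when
$$
\widehat S_{\widehat p}\ge\widehat z(\alpha).\tag{2.1}
$$

Following Wu (2005), let $u_t^{t-j}$ be $u_t$ with $e_{t-j}$ replaced by an independent copy. The constants below do not depend on $n$.

**Assumption K.** $K$ vanishes outside $[0,1]$. On $[0,1]$ it is nonincreasing and continuously differentiable, and $K(1)>0$.

**Assumption R.** For some $b,C_1>0$, we have $R_0\ge1/C_1$ and
$$\|u_t-u_t^{t-j}\|_4\le\delta(j):=C_1(1+j)^{-1-b},\qquad j\ge0 .$$

**Assumption P.** $\overline p_n\le n-1$, $\overline p_n\to\infty$ and $\gamma_n\to\infty$.

**Assumption M.** (i) $\widehat z(\alpha)=O_{\mathbb P}(1)$, and $\mathbb P(\widehat S_1\ge\widehat z(\alpha))\to\alpha$ under $\mathcal H_0$.

(ii) Either $\widehat u_t=u_t$, or $\widehat u_t=u_t+(\widehat\theta-\theta_n)'u_t^{(1)}+\mathfrak r_t$. In the second case, $n^{1/2}(\widehat\theta-\theta_n)=O_{\mathbb P}(1)$, $\sum_{t\le n}\mathfrak r_t^2=O_{\mathbb P}(1/n)$, the process $(u_t,u_t^{(1)})$ is stationary, and
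$$
\mathbb E|u_0^{(1)}|^2,\qquad\sum_{j\in\mathbb Z}\big|\mathbb E[u_0u_j^{(1)}]\big|^2,\qquad\max_{|j|<n}\frac1n\mathbb E\Big|\sum_{1\le t,\,t+j\le n}\big(u_tu_{t+j}^{(1)}-\mathbb E[u_0u_j^{(1)}]\big)\Big|^2
$$
are bounded.

Assumption M(i) concerns the first order only. GGL verify it for the critical values of Lee (2007) from a functional central limit theorem. Those critical values are proportional to $K^2(1)$, so $K(1)>0$ is implicit in their level result. Our other assumptions follow from theirs. Assumption K gives, for $1\le p\le n-1$,
$$
E(p)\ge E(1)\ge0,\qquad (p-1)^{1/2}/C\le V_\Delta(p)\le Cp^{1/2}.\tag{2.2}
$$

## 3. Asymptotic level and consistency

Let $\phi$ be the standard normal density and put
$$
c_K=\frac{K^4(1)}{2\int_0^1K^4(x)\,dx},\qquad\Lambda_n=c_K\,\gamma_n\phi(\gamma_n)\ln\overline p_n .
$$
For the Box–Pierce kernel, $c_K=1/2$.

**Theorem 1.** *Under Assumptions K, M, P, R and $\mathcal H_0$,*
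$$
\mathbb P(\widehat p=1)=\exp(-\Lambda_n)+o(1).\tag{3.1}
$$
*In particular, $\mathbb P(\widehat p=1)\to1$ if and only if*
$$
\gamma_n^2-2\ln\ln\overline p_n-\ln\ln\ln\overline p_n\to+\infty,\tag{3.2}
$$
*and the test (2.1) then has asymptotic level $\alpha$. If the left side of (3.2) tends to $-\infty$, the null rejection probability tends to one.*

If the left side of (3.2) tends to a real number $x$, the limit in (3.1) is $\exp(-c_K\pi^{-1/2}e^{-x/2})$. This is a Darling–Erdős law for the maximum of the standardized statistics over all orders. It is unaffected by the dependence of the noise and by parameter estimation. It also shows that one cannot set $\epsilon=0$ in the condition of GGL. An admissible penalty smaller than theirs is given by
$$
\gamma_n^2=2\ln\ln\overline p_n+2\ln\ln\ln\overline p_n.\tag{3.3}
$$

Under the alternative, the signal at order $p$ is
$$
\mathcal R_n(p)=n\sum_{j=1}^pK^2(j/p)\Big(1-\frac jn\Big)^2\frac{R_j^2}{R_0^2}.
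$$

**Theorem 2.** *Let Assumptions K, M, P and R hold. Suppose that, for some $\epsilon>0$ and integers $P_n\in[1,\overline p_n]$,*
$$
\mathcal R_n(P_n)\to\infty\quad\text{and}\quad\mathcal R_n(P_n)\ge(1+\epsilon)\gamma_nV_\Delta(P_n).
$$
*Then the test (2.1) rejects with probability tending to one.*

GGL describe alternatives through $N_n=\#\{1\le j\le P_n:|R_j/R_0|\ge\rho_n\}$. Their Theorem 2 gives consistency when $nN_n\rho_n^2\ge\kappa_*^2\gamma_nP_n^{1/2}$ for a large enough $\kappa_*$. It follows from Theorem 2 above, because
$$\mathcal R_n(P_n)\ge K^2(1)(1-P_n/n)^2\,nN_n\rho_n^2 .$$
For the Box–Pierce kernel, $V_\Delta(p)\le(2p)^{1/2}$, so every $\kappa_*>2^{1/4}$ works when $P_n=o(n)$. With the penalty (3.3), such alternatives are therefore detected as soon as
$$
nN_n\rho_n^2\ge c\,(P_n\ln\ln\overline p_n)^{1/2}\tag{3.4}
$$
for some $c>2$.

## 4. Sharp adaptive optimality and necessity of the assumptions

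The constant $2$ in (3.4) is the best possible. Let $\mathbb E_0$ denote expectation under i.i.d. standard normal observations.

**Theorem 3.** *Let $u_t$ be observed, let $\overline p_n$ be as in Assumption P, and let $0<c<2$. For large $n$ there is a finite set $\mathcal G_n$ of Gaussian processes with the following properties. Its members satisfy Assumption R with common constants, and each satisfies (3.4) for some $\rho_n>0$ and $P_n\le\overline p_n^{1/10}$. For every sequence of tests $\psi_n$,*
$$
\min_{\mathcal G_n}\mathbb E[\psi_n]\le\mathbb E_0[\psi_n]+o(1).
$$

Theorem 5 of GGL gives a corresponding conclusion when $c$ is replaced by a sequence tending to zero. The next result shows that neither exponent in Assumption R can be lowered, even with a much larger penalty.

**Proposition 1.** *Let $u_t$ be observed, let Assumptions K and P hold, and let $\gamma_n=n^{o(1)}$. Each of the following classes contains a fixed weak white noise for which $\mathbb P(\widehat p=1)\to0$ and $\widehat S_{\widehat p}\to\infty$ in probability:*

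*(i) $2$-dependent processes with $\mathbb E|u_t|^r<\infty$, for any given $r\in(2,4)$;*

*(ii) processes with all moments finite and $\|u_t-u_t^{t-j}\|_4=O(j^{-1+\beta})$, for any given $\beta\in(0,1/2)$.*

## 5. Concluding remarks

The test of GGL remains valid when its order is chosen among all available lags, under moment and dependence exponents that cannot be lowered. Its Box–Pierce version is adaptive with the exact constant. We do not treat the boundary case $b=0$, or the variant of GGL that studentizes each covariance separately. Darling–Erdős limits are approached slowly, so (3.3) should not replace a finite-sample calibration of the penalty.

## Supplementary Material A: proofs of main results

We write $|\cdot|_r$ for the $\ell^r$ norm of an array over all its indices, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Constants $C$ depend only on the constants in the assumptions. Under Assumption R, $R_0$ is bounded above and below, so we rescale to $R_0=1$. We may also take $b\le1$.

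Let $\widetilde R_j$ be the sample covariance of the $u_t$. For $1\le j<n$, put
$$
X_j=n^{1/2}\big(\widetilde R_j-(1-j/n)R_j\big),\qquad G_j=\frac1n\sum_{s,t=j+1}^n\big(R_{t-s}^2+R_{t-s+j}R_{t-s-j}\big).
$$
Under $\mathcal H_0$, $G_j=1-j/n$. For a finite family $w=(w^\nu)$ of deterministic vectors and a random vector $x$, define
$$
\|w\|_*=\Big(\sum_\nu|w^\nu|_2^4\Big)^{1/4},\qquad\mathcal N_w(x)=\mathbb E\Big[\Big(\sum_\nu\Big|\sum_jw_j^\nu x_j\Big|^4\Big)^{1/4}\Big].
$$
The next three results are proved in Supplementary Material B.

**Proposition A.1.** *Under Assumption R:*

*(i) $\|\sum_jy_jX_j\|_2\le C|y|_2$ for every deterministic $y$.*

*(ii) There are random variables $\xi_j$ such that $\mathbb E|X_j^2-G_j-\xi_j|\le Cj^{-1/2-b}$ and $\mathcal N_w(\xi)\le C\|w\|_*$ for every $w$.*

**Lemma A.1.** *Under Assumptions M(ii) and R, $\widehat R_0=1+O_{\mathbb P}(n^{-1/2})$ and*
$$\epsilon_j:=n^{1/2}(\widehat R_j-\widetilde R_j)=\vartheta'c_j+\varrho_j .$$
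*Here $\vartheta=O_{\mathbb P}(1)$, the $c_j$ are deterministic with $\sum_j|c_j|^2\le C$, and $\sum_{j\le p}\varrho_j^2=O_{\mathbb P}(p/n)$ for any deterministic $p=p_n\in[1,n-1]$. In particular, $\sum_{j<n}\epsilon_j^2=O_{\mathbb P}(1)$.*

Now set
$$
L=\ln\overline p_n,\qquad q=\big\lceil\exp\big((\ln L)^{3/2}\big)\big\rceil,\qquad p_1=\min(\overline p_n,\lfloor n/q\rfloor).
$$
Then $q$ grows faster than any power of $L$, while $\ln q=o(L)$ and $\ln p_1\sim L$. For real $x\in[0,n-1]$, let
$$
\widehat Y(x)=\sum_{1\le j\le x}\big(n\widehat R_j^2/\widehat R_0^2-(1-j/n)\big).
$$
For a function $y$, write $y^*(x)=\sup_{0\le x'\le x}|y(x')|$.

**Proposition A.2.** *Under Assumptions M(ii), P, R and $\mathcal H_0$:*

*(i) For any deterministic $1\le A_n\le B_n\le n-1$,*
$$\sup_{A_n\le x\le B_n}x^{-1/2}\widehat Y^*(x)=O_{\mathbb P}\big((1+\ln(B_n/A_n))^{1/4}\big).$$

*(ii) On a suitable probability space there is, for each $n$, a standard Brownian motion $W$ with*
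$$\sup_{q\le x\le p_1}x^{-1/2}\big|\widehat Y(x)-2^{1/2}W(x)\big|=O_{\mathbb P}(1/L).$$

### A.1. Proof of Theorem 1

Put $k=K^2$, $\kappa=\int_0^1k^2$, and
$$\mathcal Ky(p)=k(1)y(p)-\int_0^1k'(s)y(sp)\,ds .$$
Summation by parts gives $\widehat S_p/\widehat R_0^2-E(p)=\mathcal K\widehat Y(p)$. Hence $\widehat p=1$ if and only if $\max_{2\le p\le\overline p_n}T(p)\le\gamma_n$, where
$$
T(p)=\big(\mathcal K\widehat Y(p)-k(1)\widehat Y(1)\big)/V_\Delta(p).
$$
By (2.2), $|T(p)|\le Cp^{-1/2}\widehat Y^*(p)$. Proposition A.2(i) then bounds the maximum of $|T(p)|$ over $[2,q^2]\cup[p_1,\overline p_n]$ by
$$O_{\mathbb P}\big((\ln q)^{1/4}\big)=O_{\mathbb P}\big((\ln L)^{3/8}\big).$$

For the other orders, define
$$
U(\tau)=(\kappa e^\tau)^{-1/2}\mathcal KW(e^\tau)=(\kappa e^\tau)^{-1/2}\int_0^{e^\tau}k(xe^{-\tau})\,dW(x).
$$
This is a continuous stationary Gaussian process with unit variance and correlation
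$$
r(\tau)=\kappa^{-1}e^{-\tau/2}\int_0^1k(x)k(xe^{-\tau})\,dx,\qquad\tau\ge0 .
$$
Since $2\int_0^1xk(x)k'(x)\,dx=k^2(1)-\kappa$, we have $r(\tau)=1-c_K|\tau|+o(|\tau|)$ at zero. Also $r(\tau)<1$ for $\tau>0$, and $r(\tau)\ln\tau\to0$ at infinity. Under these three conditions, Pickands' theorem (Leadbetter et al., 1983, Chapter 12) states that
$$
\mathbb P\Big(\sup_{[0,H]}U\le\gamma\Big)\to e^{-\lambda}\quad\text{if }H,\gamma\to\infty\text{ and }c_KH\gamma\phi(\gamma)\to\lambda\in(0,\infty).\tag{A.1}
$$
In particular, $\sup_{[0,L]}|U|=O_{\mathbb P}((\ln L)^{1/2})$.

Uniformly in $p\in[q^2,p_1]$, Proposition A.2 gives
$$(\widehat Y-2^{1/2}W)^*(p)=O_{\mathbb P}(p^{1/2}/L+q^{1/2}),$$
and a Riemann sum gives $V_\Delta^2(p)=2\kappa p(1+O(1/q))$. Thus $T(p)=U(\ln p)+O_{\mathbb P}(1/L)$ uniformly on this range. The increments of $W$ over subintervals of $[0,p_1]$ of length at most one are uniformly $O_{\mathbb P}(L^{1/2})$. Integer orders can therefore be replaced by real ones, and
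$$
\max_{2\le p\le\overline p_n}T(p)=\max\Big\{\sup_{[2\ln q,\,\ln p_1]}U+O_{\mathbb P}(1/L),\ O_{\mathbb P}\big((\ln L)^{3/8}\big)\Big\}.\tag{A.2}
$$
The interval in (A.2) has length $L(1+o(1))$.

Suppose that $\Lambda_n\to\lambda\in(0,\infty)$. Then $\gamma_n\sim(2\ln L)^{1/2}$, and changing $\gamma_n$ by $\pm L^{-1/2}$ does not change $\lambda$. So (A.1) and (A.2) give $\mathbb P(\widehat p=1)\to e^{-\lambda}$. Monotonicity in $\gamma_n$ extends this to $\lambda\in\{0,\infty\}$, and a subsequence argument gives (3.1).

If the left side of (3.2) tends to $x\in[-\infty,\infty]$, then $\Lambda_n\to c_K\pi^{-1/2}e^{-x/2}$. This proves the equivalence, and the level statement follows from Assumption M(i). Finally, on $\{\widehat p\ne1\}$, (2.2) gives
$$
\widehat S_{\widehat p}\ge\widehat R_0^2\gamma_nV_\Delta(\widehat p)\ge\widehat R_0^2\gamma_n/C.\tag{A.3}
$$
Since $\widehat z(\alpha)=O_{\mathbb P}(1)$, the last assertion follows. ∎

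### A.2. Proof of Theorem 2

Write $P=P_n$, $\mathcal R=\mathcal R_n(P)$, $k_j=K^2(j/P)$ and $s_j=n^{1/2}(1-j/n)R_j$. Then $n^{1/2}\widehat R_j=s_j+X_j+\epsilon_j$. By (2.2), $P^{1/2}\le1+C\mathcal R/\gamma_n=o(\mathcal R)$.

We have $G_j\ge1-j/n-\sum_h|R_{h+j}R_{h-j}|$, and $\sum_h|R_h|\le C$ by (B.3) below. So Proposition A.1(ii), applied to the single vector $(k_j)$, gives
$$\sum_jk_jX_j^2\ge E(P)+O_{\mathbb P}(P^{1/2}).$$
Proposition A.1(i), Lemma A.1 and the Cauchy–Schwarz inequality give
$$
\sum_jk_js_j(X_j+\epsilon_j)=O_{\mathbb P}(\mathcal R^{1/2}),\qquad\sum_jk_jX_j\epsilon_j=O_{\mathbb P}(P^{1/2}).
$$
Hence $\widehat S_P\ge E(P)+\mathcal R(1+o_{\mathbb P}(1))$. Moreover, $(\widehat R_0^{-2}-1)E(P)=O_{\mathbb P}(Pn^{-1/2})=o_{\mathbb P}(\mathcal R)$. The definition of $\widehat p$ now yields
$$
\frac{\widehat S_{\widehat p}}{\widehat R_0^2}\ge\frac{\widehat S_P}{\widehat R_0^2}-E(P)-\gamma_nV_\Delta(P)\ge\mathcal R\Big(\frac\epsilon{1+\epsilon}+o_{\mathbb P}(1)\Big).
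$$
The right side diverges, while $\widehat z(\alpha)=O_{\mathbb P}(1)$. ∎

### A.3. Proof of Theorem 3

We use random signs on a random scale, as in Spokoiny (1996) and GGL, and keep track of the constant. Choose $c'\in(c,2)$ and an integer $B\ge2$ with $c'(1-1/B)^{1/2}>c$. Consider the integer intervals $I_\nu=(B^{\nu-1},B^\nu]$ with $\overline p_n^{1/20}\le B^{\nu-1}<B^\nu\le\overline p_n^{1/10}$. Their number $N$ is of exact order $L$. Put $s_\nu=|I_\nu|$ and $a_\nu^2=c'(\ln L/s_\nu)^{1/2}$, so that $\max_\nu a_\nu\to0$.

Let $\theta_j=\pm a_\nu n^{-1/2}$ for $j\in I_\nu$, and $\theta_j=0$ otherwise. Let $\mathcal G_n$ consist, for all $\nu$ and all signs, of the moving averages with standard normal innovations and transfer function $\exp(\sum_j\theta_jz^j)$. Their spectral densities are
$$f(\lambda)=(2\pi)^{-1}\exp\Big(2\sum_j\theta_j\cos j\lambda\Big).$$

The norm $\sum_j(1+|j|)^2|x_j|$ is submultiplicative under convolution, and its value at $\theta$ is $O(n^{3/10-1/2})$. Hence Assumption R holds uniformly with $b=1$, and $f$, $1/f$, $f'$ and $f''$ are uniformly bounded. Expanding the exponential gives, uniformly in $j\ge0$,
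$$R_j=\mathbb I(j=0)+\theta_j+O(|\theta|_\infty|\theta|_1).$$
So $N_n\ge s_\nu$ for $P_n=B^\nu$ and some $\rho_n=(1-o(1))a_\nu n^{-1/2}$. Since $s_\nu=(1-1/B)P_n$, (3.4) holds for large $n$.

On such a class, the sample is asymptotically equivalent in Le Cam's sense to the observation of
$$dZ=\ln f(\lambda)\,d\lambda+2\pi^{1/2}n^{-1/2}dW,\qquad\lambda\in[-\pi,\pi].$$
See Golubev et al. (2010, Theorems 1.1 and 1.2); for Hölder classes the second step is due to Grama and Nussbaum (1998). In this experiment, the independent variables $y_j\sim N(n^{1/2}\theta_j,1)$ are sufficient.

With uniform signs on $I_\nu$, the likelihood ratio is $\mathcal L_\nu=\prod_{j\in I_\nu}e^{-a_\nu^2/2}\cosh(a_\nu y_j)$. Under $\theta=0$, the $\mathcal L_\nu$ are independent with mean one. Each factor has variance $\cosh(a_\nu^2)-1\sim a_\nu^4/2$ and third absolute central moment $O(a_\nu^6)$. A Taylor expansion therefore gives, for fixed $\eta\in(0,1)$,
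$$
\mathbb E_0\mathcal L_\nu^{1+\eta}\le\exp\big\{\eta(1+\eta)s_\nu a_\nu^4(1+o(1))/4\big\}=L^{\eta(1+\eta)c'^2/4+o(1)} .
$$
Choose $\eta$ with $(1+\eta)c'^2<4$. By the von Bahr–Esseen inequality,
$$
\mathbb E_0\Big|\frac1N\sum_\nu\mathcal L_\nu-1\Big|^{1+\eta}\le CN^{-\eta}\max_\nu\mathbb E_0\mathcal L_\nu^{1+\eta}\to0 .
$$
The average power of any test thus exceeds its null rejection probability by at most $o(1)$. ∎

### A.4. Proof of Proposition 1

Take $u_t=\zeta_t+Z_t\zeta_{t-2}$. Here the $\zeta_t$ are i.i.d. and symmetric, $(Z_t)$ is centered, stationary and independent of $(\zeta_t)$, and both have finite variance. Then $u_t$ is uncorrelated. Three of the four terms of $u_tu_{t-2}$ form centered uncorrelated sequences with finite variance, so
$$
n\widehat R_2=\sum_{t=3}^nZ_t\zeta_{t-2}^2+O_{\mathbb P}(n^{1/2}).
$$
For (i), let the $Z_t$ be independent signs and let $\mathbb P(|\zeta_t|>x)=x^{-r'}$ for $x\ge1$, where $r<r'<4$. The sum divided by $n^{2/r'}$ has a nondegenerate symmetric stable limit.

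For (ii), let the $\zeta_t$ be signs and $Z_t=\sum_{j\ge1}j^{-1+\beta}g_{t-j}$, with $g_t$ i.i.d. standard normal. The sum is Gaussian with variance of exact order $n^{1+2\beta}$.

In both cases $\widehat R_0\to R_0$, and $n^{1-\eta}\widehat R_2^2\to\infty$ in probability for some $\eta>0$. Since $\widehat S_2-\widehat S_1\ge K^2(1)n\widehat R_2^2$, we get $\mathbb P(\widehat p=1)\to0$. Then (A.3) completes the proof. ∎

## Supplementary Material B: proofs of intermediary results

### B.1. Two martingale inequalities

All martingales here start at zero and have finitely many steps. For a martingale $f$ in a Euclidean space, let $f^*=\max_i|f_i|_2$ and $[f]=\sum_i|\Delta f_i|_2^2$. The first lemma is a lattice form of the Burkholder–Davis–Gundy inequality. Inequalities of this kind are known (see Veraar and Yaroslavtsev, 2018, and the references there). We include the classical extrapolation argument because we also need $s=1$.

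**Lemma B.1.** *Let $(f^\nu)$ be finitely many Euclidean martingales for one filtration, and let $1\le s<4$. Then*
$$
\Big\|\Big(\sum_\nu(f^{\nu*})^4\Big)^{1/4}\Big\|_s\le C_s\Big\|\Big(\sum_\nu[f^\nu]^2\Big)^{1/4}\Big\|_s .
$$

*Proof.* Denote the two random variables by $\mathsf M(f)$ and $\mathsf S(f)$, and add a subscript when $f$ is stopped. Both are subadditive in $f$. Put $|x|=(\sum_\nu|x^\nu|_2^4)^{1/4}$ and $\mathsf D_i=\max_{l\le i}|\Delta f_l|\le\mathsf S(f)$.

Use the Davis decomposition $f=g+h$, where $\Delta h_i$ is $\Delta f_i\mathbb I(|\Delta f_i|>2\mathsf D_{i-1})$ minus its conditional mean. Then $|\Delta g_i|\le4\mathsf D_{i-1}$. The norms of the uncentered large jumps sum to at most $2\mathsf D_\infty$, so the dual Doob inequality gives $\|\sum_i|\Delta h_i|\|_s\le C_s\|\mathsf D_\infty\|_s$. This sum dominates both $\mathsf M(h)$ and $\mathsf S(h)$.

The Hilbert space Burkholder–Davis–Gundy inequality in $L^4$, summed over $\nu$, gives for every stopping time $\tau$
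$$
\mathbb E\,\mathsf M_\tau(g)^4\le C\,\mathbb E\,\mathsf S_\tau(g)^4\le C\,\mathbb E\big(\mathsf S_{\tau-1}(g)+4\mathsf D_{\tau-1}\big)^4 .
$$
The last process is predictable and nondecreasing. By Lenglart (1977), such a domination extends, up to a constant, to the moments of any order in $(0,1)$. Taking the order $s/4$ gives
$$\|\mathsf M(g)\|_s\le C_s\|\mathsf S(g)+4\mathsf D_\infty\|_s\le C_s\|\mathsf S(f)\|_s.\qquad∎$$

In the next lemma, $a,b,c,d$ are finitely supported martingale difference sequences in $L^4$ for one filtration, and $\langle a\rangle=\||a|_4\|_4$.

**Lemma B.2.** *Let $j\mapsto h_j$ and $j\mapsto g_j$ be injective maps from a finite set into the positive integers. Put*
$$
\zeta_j=\sum_{i,l}a_ib_{i-h_j}c_ld_{l-g_j},
$$
*where the terms $l=i$ are omitted if $h_j=g_j$. Then*
$$\mathcal N_w(\zeta)\le C\|w\|_*\langle a\rangle\langle b\rangle\langle c\rangle\langle d\rangle$$
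*for an absolute constant $C$.*

*Proof.* We use Hölder's inequality throughout, together with
$$
\Big(\sum_j(w_j^\nu)^2x_j^2\Big)^2\le|w^\nu|_2^2\sum_j(w^\nu_j)^2x_j^4.\tag{B.1}
$$

*Terms with $l=i$.* By symmetry, keep only the $j$ with $h_j<g_j$. The weighted sum is $\sum_ia_ic_iH_i^\nu$, where $H_i^\nu=\sum_jw_j^\nu b_{i-h_j}d_{i-g_j}$. Its absolute value is at most $|a|_4|c|_4|H^\nu|_2$.

Order the terms of the vector $H^\nu$ by the index of $b$. This makes it the terminal value of a martingale. Since $h$ is injective, the quadratic variation is
$$\sum_{i,j}(w_j^\nu)^2b_{i-h_j}^2d_{i-g_j}^2\le|w^\nu|_2^2|b|_4^2|d|_4^2 .$$
Lemma B.1 with $s=2$ gives $\|(\sum_\nu|H^\nu|_2^4)^{1/4}\|_2\le C\|w\|_*\langle b\rangle\langle d\rangle$, which is enough.

*Terms with $l\neq i$.* By symmetry, take $l<i$. The weighted sum is the martingale $\sum_ia_i\Gamma_i^\nu$, where
$$\Gamma_i^\nu=\sum_jw_j^\nu b_{i-h_j}\sum_{l<i}c_ld_{l-g_j}.$$
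Lemma B.1 with $s=1$ bounds its contribution by $C\,\mathbb E[|a|_4|\Gamma|_4]$. It therefore suffices to prove
$$
\||\Gamma|_4\|_{4/3}\le C\|w\|_*\langle b\rangle\langle c\rangle\langle d\rangle.\tag{B.2}
$$
Split $\Gamma$ according to the position of $r=i-h_j$ relative to $l$ and $l'=l-g_j$. We use the same letter $\Gamma$ for each part.

(a) *$r>l$.* Let $M_j(t)=\sum_{l\le t}c_ld_{l-g_j}$. Then $\Gamma_i^\nu=\sum_jw_j^\nu b_{i-h_j}M_j(i-h_j-1)$. For fixed $(\nu,i)$ this is a martingale sum in $r$, with quadratic variation at most $\sum_j(w_j^\nu)^2b_{i-h_j}^2(M_j^*)^2$.

Put $\lambda_j=\sum_\nu|w^\nu|_2^2(w_j^\nu)^2$, so that $\sum_j\lambda_j=\|w\|_*^4$. By (B.1), the squared quadratic variations sum over $(\nu,i)$ to at most $|b|_4^4\sum_j\lambda_j(M_j^*)^4$. Lemma B.1 with $s=4/3$ gives
$$
\||\Gamma|_4\|_{4/3}\le C\langle b\rangle\Big\|\Big(\sum_j\lambda_j(M_j^*)^4\Big)^{1/4}\Big\|_2 .
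$$
Since $[M_j]\le|c|_4^2|d|_4^2$, a second application, with $s=2$, gives (B.2).

(b) *$r=l$ or $r=l'$.* In the first case, injectivity of $h$ gives
$$|\Gamma_i^\nu|\le|b|_4|c|_4\Big(\sum_j(w_j^\nu)^2d_{i-h_j-g_j}^2\Big)^{1/2}.$$
By (B.1), $|\Gamma|_4\le\|w\|_*|b|_4|c|_4|d|_4$. The second case follows in the same way from
$$|\Gamma_i^\nu|\le|b|_4|d|_4\Big(\sum_j(w_j^\nu)^2c_{i-h_j+g_j}^2\Big)^{1/2}.$$

(c) *$l'<r<l$ or $r<l'$.* In each of these two cases, $\Gamma_i^\nu=\sum_{l<i}c_lH_{il}^\nu$, where $H_{il}^\nu$ is the sum of $w_j^\nu b_{i-h_j}d_{l-g_j}$ over the relevant $j$. The variable $H^\nu_{il}$ is measurable at time $l-1$. Lemma B.1 with $s=4/3$ gives $\||\Gamma|_4\|_{4/3}\le C\langle c\rangle\||H|_4\|_2$.

For fixed $(\nu,i,l)$, $H_{il}^\nu$ is itself a martingale sum, in $r$ in the first case and in $l'$ in the second. Its quadratic variation is at most $\sum_j(w_j^\nu)^2b_{i-h_j}^2d_{l-g_j}^2$. By (B.1), the squares of these sum over $(\nu,i,l)$ to at most $\|w\|_*^4|b|_4^4|d|_4^4$. Lemma B.1 with $s=2$ gives (B.2). ∎

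### B.2. Proof of Proposition A.1

Sample covariances are unchanged by the reversal $t\mapsto n+1-t$. We may therefore assume that $u_t$ is a function of $e_t,e_{t+1},\ldots$. Let $\mathcal F_i=\sigma(e_l:l\le i)$ and $\mathbf P_i=\mathbb E[\cdot|\mathcal F_i]-\mathbb E[\cdot|\mathcal F_{i-1}]$. Then $\mathbf P_{t+k}u_t$ is a function of $e_t,\ldots,e_{t+k}$, and
$$
u_t=\sum_{k\ge0}\mathbf P_{t+k}u_t,\qquad\|\mathbf P_{t+k}u_t\|_4\le\delta(k),\qquad R_h=\sum_{k\ge0}\mathbb E[\mathbf P_0u_{-k}\,\mathbf P_0u_{-k-|h|}].\tag{B.3}
$$
This decomposition into martingale differences of finite range is used, for instance, by Liu, Xiao and Wu (2013).

In the rest of this subsection, set $u_t=0$ outside $[1,n]$, and let $D_i^k=\mathbf P_iu_{i-k}$. Each $D^k$ is a martingale difference sequence with $\langle D^k\rangle\le n^{1/4}\delta(k)$. Separating unequal from equal projection times gives $X_j=X_j^o+X_j^d$, where
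$$
X_j^o=n^{-1/2}\sum_{\sigma=\pm1}\sum_{k_1,k_2}M^{k_1k_2}_{\sigma j+k_1-k_2},\qquad M_h^{k_1k_2}=\mathbb I(h\ge1)\sum_iD_i^{k_1}D_{i-h}^{k_2},
$$
$$
X_j^d=n^{-1/2}\sum_k\sum_i\big(D_i^kD_i^{k+j}-\mathbb E[D_i^kD_i^{k+j}]\big).
$$
These series converge absolutely in $L^2$.

*Step 1: part (i).* The inner summands of $X_j^d$ are $(k+j)$-dependent, so
$$
\|X_j^d\|_2\le C\sum_k(k+j)^{1/2}\delta(k)\delta(k+j)\le Cj^{-1/2-b}.\tag{B.4}
$$
Orthogonality in $i$, followed by Burkholder's inequality in $L^4$ for the sum over $j$, gives
$$\Big\|\sum_jy_jM^{k_1k_2}_{\sigma j+k_1-k_2}\Big\|_2\le Cn^{1/2}\delta(k_1)\delta(k_2)|y|_2 .$$
Summing over $k_1,k_2$ and using (B.4) proves (i). It also shows that $\|X_j^o\|_2\le C$, and hence $\mathbb E|X_j^2-(X_j^o)^2|\le Cj^{-1/2-b}$.

*Step 2: the quartic terms.* The square $n(X_j^o)^2$ is the sum, over $k_1,\ldots,k_4$ and signs $\sigma,\sigma'$, of $M_{h_j}^{k_1k_2}M_{g_j}^{k_3k_4}$, where
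$$h_j=\sigma j+k_1-k_2,\qquad g_j=\sigma'j+k_3-k_4 .$$
Fix these indices and put $k^*=\max_ik_i$ and $\Pi=n\|w\|_*\prod_i\delta(k_i)$. By Lemma B.2, the product contributes at most $C\Pi$ to $\mathcal N_w$ after removal of
$$
\pi_j=\mathbb I(h_j=g_j\ge1)\sum_iA_iB_{i-h_j},\qquad A_i=D_i^{k_1}D_i^{k_3},\quad B_i=D_i^{k_2}D_i^{k_4}.
$$
Let $\overline\pi_j$ be the same expression with $A$ and $B$ replaced by their means. If $\sigma\ne\sigma'$, at most one $\pi_j$ is nonzero, and $\mathcal N_w(\pi-\overline\pi)\le2\Pi$.

If $\sigma=\sigma'$, then $\pi=0$ unless $k_1-k_2=k_3-k_4$. In that case put $A'=A-\mathbb EA$ and $B'=B-\mathbb EB$. With sums over the $j$ such that $h_j\ge1$,
$$
\Big|\sum_jw_j^\nu(\pi_j-\overline\pi_j)\Big|\le|A|_2\Big|\Big(\sum_jw_j^\nu B'_{i-h_j}\Big)_i\Big|_2+|\mathbb EB|_2\Big|\Big(\sum_jw_j^\nu A'_{i+h_j}\Big)_i\Big|_2 .
$$
Split the index of $B'$ into residue classes modulo $k^*+1$. Within a class the $B'_r$ are independent. The corresponding part of the first vector is then a martingale sum with quadratic variation at most $|w^\nu|_2^2\sum_{r\in\text{class}}B_r'^2$. Apply Lemma B.1 with $s=2$, sum over the classes by Cauchy–Schwarz, and treat $A'$ in the same way. This gives $\mathcal N_w(\pi-\overline\pi)\le C(k^*+1)^{1/2}\Pi$.

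Let $n\mu_j$ be the sum of all the $\overline\pi_j$, and put $\xi_j=(X_j^o)^2-\mu_j$. Define $\xi_j^m$ in the same way, keeping only the terms with $k^*\le m$. When $k_1-k_2=k_3-k_4$, any three indices determine the fourth, and $(k^*+1)^{1/2}\delta(k^*)\le C(k^*+1)^{-1/2-b}$. Summation therefore yields
$$
\mathcal N_w(\xi)\le C\|w\|_*,\qquad\mathcal N_w(\xi-\xi^m)\le Cm^{-b}\|w\|_*.\tag{B.5}
$$

*Step 3: the centering.* Put $r_i(t,s)=\mathbb E[\mathbf P_iu_t\,\mathbf P_iu_s]$. The change of variables $t=i-k_1$, $s=i-k_3$ gives
$$
n\mu_j=\sum_{\sigma,\sigma'}\sum_{s,t}\sum_{l<i}r_i(t,s)\,r_l(t-\sigma j,s-\sigma'j).
$$
By symmetry, this is half the same sum over $l\ne i$. Half the sum over all $(l,i)$ equals $nG_j$.

Let $\beta_j=\sum_k\delta(k)\delta(k+j)\le Cj^{-1-b}$ and $x_i=\sum_{\sigma,t}\|\mathbf P_iu_t\|_2\|\mathbf P_iu_{t-\sigma j}\|_2$. Then $x_i\le2\beta_j$ and $\sum_ix_i\le2n\beta_j$. Bounding the terms $l=i$ gives
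$$|\mu_j-G_j|\le(2n)^{-1}\sum_ix_i^2\le2\beta_j^2 .$$
Together with Step 1 and (B.5), this proves (ii). ∎

### B.3. Proof of Lemma A.1

Since $\|\mathbf P_{t+k}u_t^2\|_2\le2\|u_t\|_4\delta(k)$, orthogonality gives $\|\widetilde R_0-1\|_2\le Cn^{-1/2}$. This settles the case of observed variables.

For residuals, take $\vartheta=n^{1/2}(\widehat\theta-\theta_n)$ and $c_j=(1-j/n)\mathbb E[u_0u_j^{(1)}+u_0u_{-j}^{(1)}]$. Expanding $\widehat R_j$ shows that $\varrho_j$ is $\vartheta'/n$ times two centered sums of the form in Assumption M(ii), plus a term bounded uniformly in $j$ by
$$
n^{-1/2}\big(2|u|_2|\mathfrak r|_2+|\widehat u-u|_2^2\big)=O_{\mathbb P}(n^{-1/2}).
$$
Markov's inequality gives the bound on $\sum_{j\le p}\varrho_j^2$. The case $j=0$ gives the claim on $\widehat R_0$. ∎

### B.4. Proof of Proposition A.2

Steps 1 to 4 prove both assertions for $Y(x)=\sum_{j\le x}\xi_j$. Step 5 transfers them to $\widehat Y$.

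*Step 1: a maximal inequality.* For integer intervals $I_\nu\subset[1,n-1]$ and numbers $t_\nu>0$,
$$
\mathbb E\max_\nu\max_xt_\nu\Big|\sum_{j\in I_\nu,\,j\le x}\xi_j\Big|\le C\Big(\sum_\nu t_\nu^4|I_\nu|^2\Big)^{1/4}.\tag{B.6}
$$
To see this, bisect each $I_\nu$ until only singletons remain. Level $g$ has at most $2^g$ intervals, each of length at most $2^{1-g}|I_\nu|$. An initial segment of $I_\nu$ is a disjoint union of at most one interval from each level. Apply (B.5) to the weighted indicators of all intervals of level $g$. The resulting bound is $C2^{-g/4}(\sum_\nu t_\nu^4|I_\nu|^2)^{1/4}$, which is summable in $g$.

Now take $I_\nu=[1,2^{\nu+1}A_n]\cap[1,n-1]$ and $t_\nu=(2^\nu A_n)^{-1/2}$ for $0\le\nu\le\log_2(B_n/A_n)$. This proves (i) for $Y$.

Next choose integers $q=x_1<\cdots<x_N=p_1$ with $x_{\nu+1}-x_\nu\le L^{-5}x_\nu$ and $N\le CL^6$. By (B.6),
$$
\mathbb E\max_{\nu<N}\ \sup_{x_\nu\le x\le x_{\nu+1}}x_\nu^{-1/2}|Y(x)-Y(x_\nu)|\le C(NL^{-10})^{1/4}\le C/L .
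$$
Doob's $L^4$ inequality gives the same bound for Brownian motion. It is therefore enough to construct the coupling at the points $x_\nu$.

Call an error *negligible* if its $L^1$ norm is $O(q^{-\eta})$ for some $\eta>0$, uniformly in $\nu$. The maximum over $\nu$ of negligible errors is $o_{\mathbb P}(1/L)$.

*Step 2: reduction to independent blocks.* Put $m=\lceil q^{1/20}\rceil$, $J=\lceil q^{1/2}\rceil$ and
$$w_j^\nu=x_\nu^{-1/2}\,\mathbb I(2m<j\le x_\nu),$$
so that $|w^\nu|_2\le1$. By (B.5), $x_\nu^{-1/2}Y(x_\nu)-\sum_jw_j^\nu\xi_j^m$ is negligible.

In the reversed time of Section B.2, let $v_t=\mathbb E[u_t|e_t,\ldots,e_{t+m}]$. This process is stationary, centered and $m$-dependent. For $j>2m$,
$$
\xi_j^m=\frac1n\sum_{s,t=j+1}^n\big(v_tv_{t-j}v_sv_{s-j}-\mathbb E[v_tv_{t-j}v_sv_{s-j}]\big).\tag{B.7}
$$
Indeed, when $k^*\le m$ and $j>2m$, no equal projection times occur, and all positive $h_j,g_j$ exceed $m$. Since $A_i$ is independent of $\mathcal F_{i-m-1}$, we then have $\mathbb E[M_{h_j}^{k_1k_2}M_{g_j}^{k_3k_4}]=\overline\pi_j$.

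Take $J$ consecutive stretches of length $\lfloor n/J\rfloor$ in $[1,n]$, and delete the first $p_1+m$ points of each. This leaves blocks $\mathcal B_1,\ldots,\mathcal B_J$ of a common length $\ell$, with $\ell J/n=1-O(q^{-1/2})$. The vectors
$$
\Xi_k=\Big(\ell^{-1/2}\sum_{t\in\mathcal B_k}v_tv_{t-j}\Big)_{2m<j\le p_1}
$$
are i.i.d. and centered. In $\sum_jw_j^\nu\xi_j^m$, the pairs $(s,t)$ lying in two different blocks contribute $(\ell J/n)Q^\nu(\Xi)$, where
$$
Q^\nu(\Xi)=\frac1J\sum_{k\ne l}\sum_jw_j^\nu\,\Xi_{kj}\Xi_{lj}.
$$

There are $O(n^2q^{-1/2})$ other pairs, and we show that their contribution is negligible. Any three of the indices $t,t-j,s,s-j$ include two at distance $j>2m$. Each product in (B.7) therefore splits into independent groups of at most two factors, and so has bounded variance. If each term of a sum is correlated with at most $d$ terms, the variance of the sum is at most $d$ times the sum of the variances. We apply this to two types of terms.

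- *The four indices are pairwise more than $m$ apart.* Two such terms are uncorrelated unless each index of one is within $m$ of an index of the other. Thus $d\le Cm^3$, and these terms have total variance at most $Cm^3q^{-1/2}$.
- *The difference $t-s$ is within $m$ of $0$, $j$ or $-j$.* For each $j$ there are at most $Cmn$ such terms. Each is correlated with at most $Cm^2p_1$ such terms, since there are $p_1$ choices of lag, $Cm$ of difference and $Cm$ of location. These terms have total variance at most $Cm^3p_1/n\le Cm^3/q$.

Both contributions are negligible.

*Step 3: moments of a block.* Let $R^v$ be the covariance function of $v$. For $j,j'>2m$,
$$\mathbb E[v_tv_{t-j}v_sv_{s-j'}]=R^v_{t-s}R^v_{t-s-j+j'}.$$
If $|t-s|>m$, both sides vanish because the latest variable is independent of the others. If $|t-s|\le m$, the pair $(v_t,v_s)$ is independent of $(v_{t-j},v_{s-j'})$. The covariance matrix of $\Xi_k$ is therefore
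$$\Sigma_{jj'}=\sum_{|h|<\ell}(1-|h|/\ell)R^v_hR^v_{h-j+j'} .$$
By (B.3) and $\mathcal H_0$, $\sum_h|R_h^v-\mathbb I(h=0)|\le Cm^{-b}$. Bounding row sums gives
$$
\|\Sigma-I\|_{\rm op}\le Cm^{-b}.\tag{B.8}
$$
In particular $\mathbb E\,Q^\nu(\Xi)^2\le2\|\Sigma\|^2_{\rm op}\le C$, so replacing $\ell J/n$ by one causes a negligible error.

For deterministic $y$, we have $y'\Xi_k=\ell^{-1/2}\sum_{t\in\mathcal B_k}v_tH_t$, where $H_t=\sum_jy_jv_{t-j}$. The variable $H_t$ is independent of $v_t$, and $\|H_t\|_4\le C|y|_2$ by (B.3) and Burkholder's inequality. Along each residue class modulo $m+1$, the $v_tH_t$ are martingale differences. Hence
$$
\|y'\Xi_k\|_4\le Cm^{1/2}|y|_2.\tag{B.9}
$$

*Step 4: Gaussian replacement.* We use Lindeberg's method for multilinear forms (see Rotar', 1979). Let $Z_1,\ldots,Z_J$ be independent standard normal vectors of the same dimension as $\Xi_k$. Let $f:\mathbb R^N\to\mathbb R$ have all partial derivatives of orders one to three bounded by $CL^3$.

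Replace the $\Xi_k$ by the $Z_k$ one at a time. As a function of its $k$th argument $z$, $Q^\nu$ equals a term free of $z$ plus $2J^{-1/2}z'y^\nu$. Here $y_j^\nu$ is $w_j^\nu J^{-1/2}$ times the sum of the $j$th coordinates of the other arguments. By (B.8), (B.9) and independence,
$$\mathbb E|y^\nu|_2^2\le C,\qquad\||y^\nu|_2\|_4\le Cm^{1/2}.$$
Expand $f(Q)$ around $z=0$ and take expectations under the two choices of $z$. The first-order terms vanish. The second-order terms differ by at most $CL^3N^2m^{-b}/J$, by (B.8). The remainders are at most $CL^3N^3m^3J^{-3/2}$, by (B.9). Summing over $k$ gives
$$
|\mathbb Ef(Q(\Xi))-\mathbb Ef(Q(Z))|\le CL^3N^3\big(m^{-b}+m^3J^{-1/2}\big)\to0.\tag{B.10}
$$

The variables $z_j=J^{-1/2}\sum_kZ_{kj}$ are i.i.d. standard normal, and
$$
Q^\nu(Z)=\sum_jw_j^\nu(z_j^2-1)-\frac1J\sum_{k,j}w_j^\nu(Z_{kj}^2-1).
$$
The last term has variance at most $2/J$. Extend $(z_j)$ to an i.i.d. sequence indexed by all $j\ge1$. Restoring the lags $j\le2m$ causes a negligible error. Since $z_j^2$ has a finite moment generating function near zero, Komlós, Major and Tusnády (1976) provide a Brownian motion with
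$$\sum_{j\le x}(z_j^2-1)=2^{1/2}W(x)+O(\ln x)\quad\text{almost surely.}$$

Put $\mathbf Y=(x_\nu^{-1/2}Y(x_\nu))_\nu$ and $\mathbf W=((2/x_\nu)^{1/2}W(x_\nu))_\nu$. We have shown that $|\mathbf Y-Q(\Xi)|_\infty$ and $|\mathbf W-Q(Z)|_\infty$ are both $o_{\mathbb P}(1/L)$.

For a closed set $A\subset\mathbb R^N$, let $A^t$ be its closed $t$-neighborhood in the maximum norm. Convolve the indicator of $A^{2/L}$ with a product of smooth densities scaled to $[-1/L,1/L]$. The result is a function $f$ as above, with $\mathbb I_{A^{1/L}}\le f\le\mathbb I_{A^{3/L}}$. So (B.10) gives
$$
\mathbb P(\mathbf Y\in A)\le\mathbb P(\mathbf W\in A^{4/L})+o(1)
$$
uniformly in $A$. By Strassen's theorem (Pollard, 2002, Chapter 10), this inequality yields a coupling with $\mathbb P(|\mathbf Y-\mathbf W|_\infty>4/L)\to0$. Extend the coupling to the data and the whole Brownian path using their conditional laws. With Step 1, this proves (ii) for $Y$.

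*Step 5: from $Y$ to $\widehat Y$.* Put
$$\widetilde Y(x)=\sum_{j\le x}(X_j^2-G_j),\qquad\check Y(x)=\sum_{j\le x}(n\widehat R_j^2-G_j).$$
All bounds below are uniform in $x\geq 1$. By Proposition A.1(ii), $\sum_jj^{(b-1)/2}|X_j^2-G_j-\xi_j|$ has bounded mean. With Lemma A.1, this gives
$$
\widetilde Y(x)-Y(x)=O_{\mathbb P}(x^{(1-b)/2}),\tag{B.11}
$$
$$
\check Y(x)-\widetilde Y(x)=2\sum_{j\le x}\epsilon_jX_j+O_{\mathbb P}(1),\tag{B.12}
$$
$$
\widehat Y(x)=\widehat R_0^{-2}\check Y(x)+O_{\mathbb P}(xn^{-1/2}).\tag{B.13}
$$
Since $\sum_{j\le x}X_j^2\le x+|\widetilde Y(x)|$, the Cauchy–Schwarz inequality bounds (B.12) by $O_{\mathbb P}(1)(x^{1/2}+|\widetilde Y(x)|)$. Hence
$$\widehat Y^*(x)\le O_{\mathbb P}(1)\big(x^{1/2}+Y^*(x)\big),$$
which proves (i).

Now let $x\in[q,p_1]$. Step 1 and (B.11) give $\sum_{j\le x}X_j^2=O_{\mathbb P}(x)$. By Lemma A.1,
$$\sum_{j\le x}\varrho_jX_j=O_{\mathbb P}\big((xp_1/n)^{1/2}\big)=O_{\mathbb P}\big((x/q)^{1/2}\big).$$
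Proposition A.1(i), applied to the intervals at each of the $O(L)$ levels of the bisection of $[1,p_1]$, gives the Rademacher–Menshov bound
$$\Big\|\max_{x\le p_1}\Big|\sum_{j\le x}c_jX_j\Big|\Big\|_2\le CL .$$
Substituting in (B.11)–(B.13),
$$
\sup_{q\le x\le p_1}x^{-1/2}|\widehat Y(x)-Y(x)|=O_{\mathbb P}\big(q^{-b/2}+Lq^{-1/2}\big)=o_{\mathbb P}(1/L).
$$
This proves (ii). ∎
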